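\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[]{Planar Minimizers and Gibbs States of a Nonlocal Functional Have Small Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Discrepancy, energy functional, tensor product kernel, Gibbs measure.}
\subjclass[2020]{11K38, 31C15, 42B05, 82C22.}

\begin{abstract}
Let $X=\{x_1,\dots,x_N\}\subset\T^d$. Steinerberger proposed to make such a set more regular by decreasing
$$E(X)=\sum_{i\neq j}\prod_{k=1}^d\bigl(1-\log(2\sin(\pi|x_{i,k}-x_{j,k}|))\bigr).$$
We prove that this leads to the optimal discrepancy, up to logarithms, if points are allowed to jump. For $d=2$, every minimizer has discrepancy $\lesssim(\log N)^{18}/N$, and so does every set whose energy cannot be lowered by relocating a single point. In every dimension, $10N\log N$ random relocations at a suitable temperature turn an arbitrary set into one with discrepancy $\lesssim(\log N)^{2d+2}/N$ with high probability. Earlier bounds were at scale $N^{-1/2}$, and the gradient flow of a random set never gets below that scale.
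\end{abstract}

\maketitle

\section{Introduction}
\subsection{Introduction.}
The discrepancy of a set $X$ of $N\geq2$ points in $\T^d\cong[0,1)^d$ is
$$D_N(X)=\sup_R\left|\frac{\#(X\cap R)}{N}-|R|\right|,$$
where $R$ runs through all products of arcs. It dominates the star discrepancy. Random points have $D_N\sim N^{-1/2}$, while the classical constructions \cite{dick} achieve $(\log N)^{d-1}/N$, which is optimal for $d=2$ by a theorem of Schmidt \cite{sch}. These constructions rely on arithmetic. Steinerberger \cite{st1} asked whether points could find such an arrangement on their own, simply by repelling one another. Starting from the Erd\H{o}s--Tur\'an--Koksma inequality, he arrived at the functional
$$E(X)=\sum_{i\neq j}K(x_i-x_j),\qquad K(x)=\prod_{k=1}^df(x_k),\qquad f(t)=1-\log|2\sin\pi t|,$$
and found that decreasing it improves many of the classical sets.

\subsection{The problem.}
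The evidence in \cite{st1} is numerical, and the open problem posed there asks what can be proven about functionals of this kind. The most basic question is the following.
\begin{quote}
\textbf{Question.} Does $E$ produce sets whose discrepancy is $N^{-1}$ up to logarithmic factors?
\end{quote}
The difficulty is that the value of the energy carries little information. The average of $E$ over all sets is $N(N-1)$, which is within $\mathcal O(N(\log N)^d)$ of the minimum. Accordingly, the Erd\H{o}s--Tur\'an--Koksma argument only yields $D_N\lesssim(\log N)^dN^{-1/2}$ (see \cite{st2}, where it is applied to greedy sequences). We know of no better published bound for the minimizers of $E$ in any dimension $d\geq2$.

We answer the question affirmatively for minimizers when $d=2$, and for Gibbs states in every dimension. Our powers of $\log N$ are larger than those of the classical constructions, and the case of exact minimizers in $d\geq3$ remains open.

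\subsection{Related results.}
Energies with product kernels were studied by Nagel \cite{nagel} and by Bilyk, Nagel \& Ruohoniemi \cite{bnr}, who determine minimizers for certain small $N$. It is also shown in \cite{bnr} that for decreasing, logarithmically convex factors every lattice is a local minimizer. This includes the lattice on the diagonal, so local minimality alone says nothing about discrepancy. Numerical work on $E$ and on related functionals can be found in \cite{cdp,post,ckor}. Rouault, Bardenet \& Ma\"ida \cite{rbm} proposed Gibbs measures of kernel energies for numerical integration and proved concentration of the worst-case error at scale $N^{-1/2}$.

For Coulomb interactions, equidistribution down to the microscopic scale is known through the work of Rota Nodari \& Serfaty \cite{rns} and Armstrong \& Serfaty \cite{as}. We borrow from that area the general plan of smearing out the charges and estimating a localized energy. The kernel $K$, however, is singular along entire hyperplanes, so distant points interact strongly. Moreover, the maximum principle fails in potential theory with two parameters \cite{amps}.

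Polylogarithmic bounds are known for randomized rules designed for the purpose, such as the Haar thinning of Dwivedi, Feldheim, Gurel-Gurevich \& Ramdas \cite{dfgr}. The linearization of our dynamics is a linear feedback rule of the type used in \cite{als,ejj}; see also \cite{gsz} for a Gibbs measure used in vector balancing. We have to deal, in addition, with the nonlinearity and with an arbitrary initial set.

\subsection{Outline of the paper.}
The results are stated in \S2. In \S3 we describe the ideas and fix notation. The two theorems are proven in \S4 and \S5, which can be read independently.

\section{Main results}
\subsection{Minimizers.}
We call $X$ \emph{stable} if $E(X)<\infty$ and it is impossible to decrease $E$ by more than $1$ by moving a single point to any other place on the torus. Every minimizer is stable.

\begin{thm}\label{t1}
Every stable set $X\subset\T^2$ of $N$ points, and in particular every minimizer of $E$, satisfies
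$$D_N(X)\lesssim\frac{(\log N)^{18}}{N}.$$
\end{thm}

A stable set can be found without global optimization: relocate points, in any order, as long as a move gains more than $1$. We will see in \S3.3 that $E\geq N^2-CN(\log N)^2$. Starting from random points, the procedure therefore stops after $\mathcal O(N(\log N)^2)$ moves on average.

\subsection{Higher dimensions.}
Fix an inverse temperature $\beta>0$. One step of the \emph{heat bath} picks an index $i$ uniformly at random and moves $x_i$ to a random location with density proportional to
$$\exp\Bigl(-\beta\sum_{j\neq i}K(x-x_j)\Bigr).$$
This preserves the \emph{Gibbs measure}, the probability measure on $(\T^d)^N$ with density proportional to $e^{-\beta E(X)/2}$.

\begin{thm}\label{t2}
For every $d\geq1$ there are $c,C>0$ with the following property. Let $0<\beta\leq c(\log N)^{-3d-2}$ and let $X_t$ arise from an arbitrary $X_0\in(\T^d)^N$ by $t\geq10N\log N$ steps of the heat bath. Then, with probability at least $1-1/N$,
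$$D_N(X_t)\leq C\,\frac{(\log N)^{d/2+1}}{\sqrt\beta\,N}.$$
The same holds for a sample from the Gibbs measure. For the largest admissible $\beta$, the bound reads $D_N\lesssim_d(\log N)^{2d+2}/N$.
\end{thm}

The number of steps has the optimal order. If all points start at the same place, then after $\frac12N\log N$ steps about $\sqrt N$ of them are still there.

\subsection{The gradient flow.}
Both theorems let points jump. The gradient flow used in \cite{st1} cannot do this, and the restriction is a serious one. The following observation agrees with the numerical experience reported for related functionals in \cite{ckor}.

\begin{proposition}
Let $d\geq2$ and $\varepsilon>0$, let $N$ be large and let $X_0$ consist of independent uniform points. With probability at least $1-\varepsilon$, every continuous path $X_t$ of sets of finite energy starting at $X_0$ satisfies $D_N(X_t)\gtrsim_\varepsilon N^{-1/2}$ for all $t$.
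\end{proposition}
\begin{proof}
For $k=1,2$, let $I_k$ be the set of indices $i$ with $x_{i,k}\in[0,1/2)$ at time $0$. Along the path, the $k$-th coordinates stay distinct and thus keep their cyclic order. At any time there is therefore an arc containing exactly those with index in $I_k$. Testing the discrepancy with the two corresponding slabs and their intersection gives
$$\left|\frac{\#(I_1\cap I_2)}{N}-\frac{\#I_1\,\#I_2}{N^2}\right|\leq3D_N(X_t).$$
The expression inside the absolute value is the empirical covariance of two independent coins. Multiplied by $\sqrt N$, it converges in law to a nondegenerate Gaussian.
\end{proof}

\section{Heuristics and Notation}
\subsection{Two dimensions.}
Let $W$ be the potential generated by a stable set, slightly smoothed and with its minimum subtracted. Then $W\geq0$ everywhere and $W\lesssim(\log N)^2$ at the points. We need an upper bound everywhere. In place of a maximum principle we use that, for two points $p,q$ of the set,
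$$W(p)+W(q)-W(p_1,q_2)-W(q_1,p_2)\lesssim(\log N)^2,$$
an approximate form of the monotonicity familiar from optimal transport. The left-hand side is blind to functions of a single variable. This removes the influence of the two long strips passing through a small rectangle, and averaging over $p,q$ in the rectangle bounds the energy inside it. A generic cutoff function would destroy the positivity of the energy, but the Poisson kernel preserves it in each variable.

\subsection{Higher dimensions.}
As long as $\beta$ times the oscillation of the potential is small, the heat bath is nearly linear and damps each Fourier mode separately. An arbitrary initial set is far from this regime. However, the drift is monotone, so two solutions driven by the same noise approach each other. We therefore compare the heat bath with a solution that starts at equilibrium. Points inserted where the density is large would create too much noise for that solution. We keep their noise out of it and show that the dissipation pays for it.

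\subsection{Notation and a smoothing inequality.}
From now on, $n=\log N$. We may assume that $N$ is large, and constants depend only on $d$. We have $f\geq1/4$, $\widehat f(0)=1$ and $\widehat f(k)=1/(2|k|)$ for $k\neq0$. Let $P_r$ be the Poisson kernel, $\widehat{P_r}(k)=r^{|k|}$, and put $f_N=P_{1-1/N}*f$. Since
$$P_r*f(t)=1-\log|1-re^{2\pi it}|,\qquad|1-re^{2\pi it}|^2=(1-r)^2+r|1-e^{2\pi it}|^2,$$
we have
\begin{equation}\label{poisson}
f_N\leq1+n\qquad\text{and}\qquad f_N\leq f+\frac1N\leq\Bigl(1+\frac4N\Bigr)f.
\end{equation}
The kernel $\prod_kf_N(x_k)$ has mean $1$ and nonnegative Fourier coefficients. Hence $(1+4/N)^dE\geq N^2-N(1+n)^d$, which is the lower bound on $E$ used above.

\section{Proof of Theorem \ref{t1}}
\subsection{An Inequality.}
We begin in one dimension. Let $\Lambda$ be the Fourier multiplier $|k|$. Fix $y\in\T$ and $0\leq r\leq1-1/(2N)$, write $z=e^{2\pi i(x-y)}$, and set
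$$\zeta=\frac{z-r}{1-rz},\qquad d\tau=P_r(x-y)\,dx,\qquad\ell=1-r^2,\qquad w=\ell P_r(x-y)=|1+r\zeta|^2.$$
The weight $w$ is a cutoff to an arc of length about $\ell$ around $y$. The functions $\zeta^k$, $k\in\mathbb Z$, form an orthonormal basis of $L^2(\tau)$. For smooth $u=\sum c_k\zeta^k$ and $v=\sum b_k\zeta^k$ we define
$$\|u\|^2=|c_0|^2+\sum_{k\in\mathbb Z}(1+|k|)\bigl(|c_k+c_{k-1}|^2+(1-r)^2|c_k|^2\bigr),$$
$$\|u\|_-^2=\sum_{k\neq0}\frac{|c_k|^2}{|k|},\qquad B(u,v)=\int_\T\bar u\,(\Lambda v)\,w\,dx.$$

\begin{lem}\label{one}
The following statements hold uniformly in $y$ and $r$.
\begin{enumerate}
\item[(a)] On functions of $\tau$-mean zero, $B=S+T$ with $S$ Hermitian, $T$ anti-Hermitian, $S(u,u)\sim\|u\|^2$ and $|T(u,v)|\lesssim\|u\|_-\|v\|$.
\item[(b)] $B(1,v)=r(b_1+b_{-1})=\mathcal O(\|v\|)$, and $|B(u,v)|\lesssim n\|u\|\|v\|$.
\item[(c)] $\|\zeta^ju\|\lesssim(1+|j|)^{1/2}\|u\|$.
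\item[(d)] For $r\leq s<1$, the quantity $(1-s^2)\,\partial_s(P_s*u)(y)$ is $\mathcal O(\|u\|)$. For $s=r$ it equals $c_1+c_{-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
On holomorphic functions $\Lambda=z\partial_z$, and $z\zeta'/\zeta=P_r(x-y)$. Thus $\Lambda\zeta^k\,dx=|k|\zeta^kd\tau$ for all $k$. Since $w=1+r^2+r\zeta+r\bar\zeta$,
$$B(u,v)=\sum_k\bar c_k\bigl((1+r^2)|k|b_k+r|k-1|b_{k-1}+r|k+1|b_{k+1}\bigr).$$
If $c_0=b_0=0$, then positive and negative indices decouple and play symmetric roles. The positive indices contribute
$$\sum_{k\geq1}\Bigl(r\bigl(k-\tfrac12\bigr)|c_k+c_{k-1}|^2+(1-r)^2k|c_k|^2\Bigr)\quad\text{and}\quad\frac r2\sum_{k\geq1}\bar c_k(b_{k+1}-b_{k-1})$$
to $S(u,u)$ and $T(u,v)$, respectively. This shows $S(u,u)\sim\|u\|^2$ (for $r\leq1/2$, both sides are comparable to $\sum|k||c_k|^2$). Writing $b_{k+1}-b_{k-1}=(b_{k+1}+b_k)-(b_k+b_{k-1})$ and using Cauchy--Schwarz completes (a).

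Telescoping and Cauchy--Schwarz give
\begin{equation}\label{coef}
|c_k|^2\lesssim\log(2+|k|)\,\|u\|^2.
\end{equation}
We use this for $|k|\leq2N$, and $1/|k|\leq(1-r)^2|k|$ for $|k|>2N$, to get $\|u\|_-\lesssim n\|u\|$. The value of $B(1,v)$ can be read off from the formula for $B$, and (b) follows from (a) by splitting off the means. Shifting the coefficients by $j$ changes the weights $1+|k|$ by a factor of at most $1+|j|$, and the new constant term is controlled by \eqref{coef}. This gives (c).

For (d) we may assume $c_0=0$. With $t=(s-r)/(1-rs)\in[0,1)$, we have $(P_s*u)(y)=\sum c_kt^{|k|}$ and $(1-s^2)\partial_s=(1-t^2)\partial_t$. This settles $s=r$. In general, $\sum_{k\geq1}c_kt^k=h(t)/(1+t)$ with $h(t)=\sum_{k\geq1}(c_k+c_{k-1})t^k$, and
$$|h(t)|+|h'(t)|\lesssim\|u\|\Bigl(\sum_{k\geq1}kt^{2k-2}\Bigr)^{1/2}=\frac{\|u\|}{1-t^2}.$$
Negative indices are treated in the same way.
\end{proof}

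\subsection{The potential.}
Let $X\subset\T^2$ be stable. Let $\varphi$ be a fixed smooth probability density, rescaled to be supported in $[-N^{-2},N^{-2}]^2$, and put
$$\mu=\sum_i\varphi(\cdot-x_i),\qquad\lambda=\inf_x\sum_iK(x-x_i),\qquad W=K*\mu-\lambda.$$
We write $M=1+\max W$, $W_0=\int W$, $W_1(x_1)=\int W\,dx_2$ and $W_2(x_2)=\int W\,dx_1$. Comparing Fourier coefficients shows
\begin{equation}\label{pde}
\mu-N=4\Lambda_1\Lambda_2W+2\Lambda W_1+2\Lambda W_2,\qquad2\Lambda W_1=\int\mu\,dx_2-N,
\end{equation}
where $\Lambda_j$ acts on $x_j$.

\begin{lem}\label{obstacle}
There is $L\lesssim n^2$ such that $W\geq0$ on $\T^2$ and $W\leq L$ on the support of $\mu$. Moreover, $W_0\leq L$ and $M\lesssim n^2\sqrt N$.
\end{lem}

\begin{proof}
That $W\geq0$ is clear. Let $U_i=\sum_{j\neq i}K(\cdot-x_j)$, a function with mean $N-1$. Stability implies $U_i(x_i)\leq\inf U_i+1\leq N$. Fix $i$ and write $x_i-x_j=(a_j,b_j)$. Averaging $U_i$ in the first variable against a Poisson kernel shows $\inf U_i\leq\sum_{j\neq i}f_N(a_j)f(b_j)$. Hence
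$$\sum_{j\neq i}\Bigl(f(a_j)+\frac1N-f_N(a_j)\Bigr)f(b_j)\leq1+\frac1N\sum_{j\neq i}f(b_j)\leq1+\frac4NU_i(x_i)\leq5.$$
By \eqref{poisson}, all terms on the left are nonnegative and $f(a_j)\leq n+21$. Thus $a_j$, and likewise $b_j$, has distance $\gtrsim1/N$ from $0$. In particular, $|f'|\lesssim N$ within distance $2N^{-2}$ of these numbers. On the support of $\varphi(\cdot-x_i)$ we obtain
$$U_i*\varphi\leq(1+C/N)\,U_i(x_i)\leq\lambda+C'.$$
The point $x_i$ itself contributes at most $\max K*\varphi\lesssim n^2$. This proves $W\leq L$ on the support of $\mu$. Consequently
$$NW_0+\sum_{k\neq0}\widehat K(k)|\widehat\mu(k)|^2=\int W\mu\leq LN.$$
This gives $W_0\leq L$. By Cauchy--Schwarz, the frequencies $0<|k|\leq N^3$ contribute $\lesssim n\sqrt{LN}$ to $W$. The higher ones contribute $\mathcal O(1)$ by the rapid decay of $\widehat\varphi$.
\end{proof}

\subsection{A local estimate.}
Fix $y\in\T^2$ and $r_1,r_2\in[0,1)$, and use the objects of \S4.1 in each variable. We assume that
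\begin{equation}\label{scale}
m:=N\ell_1\ell_2\geq n^{10}M,
\end{equation}
which implies $r_j\leq1-1/(2N)$. Let $\tau=\tau_1\otimes\tau_2$, and let $\|\cdot\|$ and $\|\cdot\|_-$ also denote the Hilbert tensor product norms. Bounds for linear maps and sesquilinear forms on Hilbert spaces multiply under tensor products, as do inequalities between nonnegative Hermitian forms. We may therefore apply Lemma \ref{one} in both variables. Write
$$W=\sum_{k\in\mathbb Z^2}c_k\zeta_1^{k_1}\zeta_2^{k_2},\qquad V=\sum_{k_1k_2\neq0}c_k\zeta_1^{k_1}\zeta_2^{k_2},\qquad Q=\|V\|^2.$$
The function $V$ is real, has $\tau_j$-mean zero in each variable $x_j$, and differs from $W$ by a function of $x_1$ plus a function of $x_2$. Also, $|V|\leq4M$ and $\sum|c_k|^2\leq M^2$. The number $Q$ is the local energy.

\begin{lem}\label{local}
Under the assumption \eqref{scale},
\begin{align}
|c_k|&\lesssim n^2+n^2\sqrt{|k_1k_2|\,QM/m}\qquad(k_1k_2\neq0),\label{ck}\\
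Q&\lesssim n^{-5}M^2+n^2m+n^4M^2m/N.\label{Q}
\end{align}
\end{lem}

\begin{proof}
Consider the measures $\rho=w_1w_2\mu\,dx$ and $\sigma=w_1w_2(\mu-N)\,dx$, so that $\rho=m\tau+\sigma$. Marginals are indicated by subscripts, and $|\rho|$ is the total mass.

\emph{Step 1: a priori bounds.} By \eqref{pde} and the formula for $B(1,v)$, we have $\int d\sigma=\mathcal O(M)$. So $|\rho|\sim m$, and $\sigma$ has total variation $\mathcal O(m)$. The terms $\Lambda W_j$ in \eqref{pde} do not contribute to $\int V\,d\sigma$, which thus equals $4(B_1\otimes B_2)(V,V)$. This number is real, while $S_1\otimes T_2$ and $T_1\otimes S_2$ are anti-Hermitian. Therefore
$$\int V\,d\sigma=4(S_1\otimes S_2)(V,V)+4(T_1\otimes T_2)(V,V).$$
The first term is $\sim Q$ and the second is $\mathcal O(\|V\|_-\sqrt Q)$. Hence
\begin{equation}\label{coercive}
cQ\leq\int V\,d\sigma+C\|V\|_-^2,\qquad\text{and in particular}\qquad Q\lesssim Mm.
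\end{equation}
Next, $2\Lambda W_1\geq-N$ and $\int w_1\Lambda W_1=\mathcal O(M)$ imply $\int w_1|\Lambda W_1|\lesssim N\ell_1+M\lesssim N\ell_1$. For $v=W_1-\int W_1\,d\tau_1$ we get $\|v\|^2\lesssim B_1(v,v)\lesssim MN\ell_1$, that is, $\ell_2\|v\|\lesssim\sqrt{\ell_2Mm}$. The symmetric bound holds for $W_2$. Inserting these into \eqref{pde} and using Lemma \ref{one}(b), we find
\begin{equation}\label{dual}
\Bigl|\int\bar u\,d\sigma\Bigr|\lesssim n^2\sqrt{Mm}\,\|u\|
\end{equation}
for every smooth $u$ on $\T^2$. If $u$ depends only on $x_1$ and has $\tau_1$-mean zero, then the term $\Lambda W_2$ drops out and we get
\begin{equation}\label{dual1}
\Bigl|\int\bar u\,d\sigma_1\Bigr|\lesssim n\bigl(\sqrt Q+\sqrt{\ell_2Mm}\bigr)\|u\|.
\end{equation}
The same holds with the indices exchanged.

\emph{Step 2: exchanging coordinates.} For $p,q$ in the support of $\mu$,
$$V(p)+V(q)-V(p_1,q_2)-V(q_1,p_2)\leq2L,$$
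because the left-hand side is unchanged if $V$ is replaced by $W$, and then Lemma \ref{obstacle} applies. Let $0\leq\psi\leq2$ be such that $\psi\tau$ has marginals $\tau_1$ and $\tau_2$. We integrate against $\psi(p)\,d\rho(p)\,d\rho(q)$. Since $V$ annihilates every product measure with a factor $\tau_j$, the result is
\begin{equation}\label{swap}
\begin{split}
|\rho|\,m\int V\psi\,d\tau&+|\rho|\int V\psi\,d\sigma+|\psi\rho|\int V\,d\sigma\\
&\leq2L|\rho||\psi\rho|+\int V\,d\bigl((\psi\sigma)_1\otimes\sigma_2+\sigma_1\otimes(\psi\sigma)_2\bigr).
\end{split}
\end{equation}

First take $\psi=1+\operatorname{Re}(\alpha\zeta_1^{-k_1}\zeta_2^{-k_2})$, where $k_1k_2\neq0$ and $|\alpha|=1$ is chosen so that $\int V\psi\,d\tau=|c_k|$. By \eqref{dual} and Lemma \ref{one}(c), the measure $\psi\sigma$ and its marginals have dual norm $\lesssim n^2\sqrt{|k_1k_2|Mm}$. Thus
$$m^2|c_k|\lesssim Lm^2+\sqrt{|k_1k_2|Q}\,\bigl(n^2m\sqrt{Mm}+n^4Mm\bigr).$$
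By \eqref{scale} the first term in the bracket dominates, and \eqref{ck} follows.

Now take $\psi=1$, so that the first term in \eqref{swap} vanishes. Using \eqref{dual1}, then $Q\lesssim Mm$, $\ell_1\ell_2=m/N$ and \eqref{scale}, we obtain
\begin{align*}
\int V\,d\sigma&\leq Cn^2m+\frac{Cn^2\sqrt Q}{m}\bigl(\sqrt Q+\sqrt{\ell_2Mm}\bigr)\bigl(\sqrt Q+\sqrt{\ell_1Mm}\bigr)\\
&\lesssim n^2m+n^{-3}Q+n^2M\sqrt{Qm/N}.
\end{align*}

\emph{Step 3: absorption.} There are $\mathcal O(n^5\log n)$ indices with $0<|k_1k_2|\leq n^5$. We use \eqref{ck} for these and $\sum|c_k|^2\leq M^2$ for the others:
$$\|V\|_-^2\lesssim n^9\log n\,\Bigl(1+\frac{QM}{m}\Bigr)+\frac{M^2}{n^5}\lesssim m+\frac{\log n}{n}\,Q+\frac{M^2}{n^5}.$$
Inserting the last two displays into \eqref{coercive} and absorbing the terms that contain $Q$ gives \eqref{Q}.
\end{proof}

\subsection{Proof of the Theorem.}
\begin{proof}[Proof of Theorem \ref{t1}]
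Fix $y\in\T^2$, let $H(s)=((P_{s_1}\otimes P_{s_2})*W)(y)$ for $s\in[0,1)^2$, and put $\Gamma(s)=(1-s_1^2)(1-s_2^2)\,\partial_{s_1}\partial_{s_2}H(s)$. We claim that
\begin{equation}\label{gamma}
|\Gamma(s)|\lesssim n^{-5/2}M+n^6\sqrt M.
\end{equation}
If $N(1-s_1^2)(1-s_2^2)\geq n^{10}M$, we apply Lemma \ref{local} with $r=s$. By Lemma \ref{one}(d), $\Gamma(s)$ is the sum of the four coefficients $c_{(\pm1,\pm1)}$. From \eqref{Q} and $M^2\lesssim n^4N$ we get $QM/m\lesssim n^{-15}M^2+n^8M$, so \eqref{ck} implies \eqref{gamma}.

Otherwise we choose $r_j\leq s_j$ with $m=n^{10}M$. This is possible because $n^{10}M\leq n^{-9}N$ by Lemma \ref{obstacle}. For the same reason, \eqref{Q} gives $Q\lesssim n^{-5}M^2+n^{12}M$. Replacing $W$ by $V$ does not change $\Gamma$, so Lemma \ref{one}(d) yields $|\Gamma(s)|\lesssim\sqrt Q$. This proves \eqref{gamma}.

We now integrate:
$$W(y)-W_1(y_1)-W_2(y_2)+W_0=\int_0^1\!\int_0^1\partial_{s_1}\partial_{s_2}H\,ds_1\,ds_2.$$
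The integrand is bounded by $\sum|\widehat\mu(k)|\lesssim N^5$, so the region $\max s_j>1-N^{-5}$ contributes $\mathcal O(1)$. Elsewhere we use \eqref{gamma}. If $\Delta$ denotes the maximum over $y$ of the absolute value of the left-hand side, we obtain
$$\Delta\lesssim n^{-1/2}M+n^8\sqrt M.$$
Let $W_1$ attain its maximum at $y_1$. Then $\Lambda W_1(y_1)\geq0$, since $\Lambda W_1$ is the limit of $(W_1-P_s*W_1)/(1-s)$ as $s\to1$. By \eqref{pde} there is $y_2$ with $\mu(y_1,y_2)>0$. At that point $W\leq L$, and $W_2\geq0$, $W_0\leq L$ give $W_1(y_1)\leq2L+\Delta$. The same bound holds for $\max W_2$. Therefore
$$M\leq1+4L+3\Delta\lesssim n^{-1/2}M+n^8\sqrt M,\qquad\text{and so}\qquad M\lesssim n^{16}.$$

Finally, let $R$ be a product of two arcs. Enlarge or shrink each arc by $2/N$ at both ends and mollify its indicator function at scale $1/N$. This gives functions $\phi^\pm=\phi_1^\pm\otimes\phi_2^\pm$ with
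$$\int\phi^-\mu\leq\#(X\cap R)\leq\int\phi^+\mu,\qquad\int\phi^\pm=|R|+\mathcal O(1/N).$$
At distance $\delta$ from the endpoints of the arc we have $|\Lambda\phi_j^\pm|\lesssim\min(N,1/\delta)$, so $\|\Lambda\phi_j^\pm\|_{L^1}\lesssim n$. Now \eqref{pde} gives $|\int\phi^\pm(\mu-N)|\lesssim n^2M\lesssim n^{18}$.
\end{proof}

\section{Proof of Theorem \ref{t2}}
By the Markov property, it suffices to treat $t=t_0:=\lceil10Nn\rceil$. The claim about the Gibbs measure then follows from its invariance. We write
$$\rho[U]=\frac{e^{-\beta U}}{\int e^{-\beta U}},\qquad\gamma=1-\frac1N.$$
Let $\mu_t$ be the counting measure of $X_t$ without the point that is about to be moved. It has mass $N-1$. To obtain $\mu_{t+1}$, we insert a point $z_t$ with density $\rho[K*\mu_t]$ and then delete one of the $N$ points uniformly at random.

We use two standard tools. Pinsker's inequality states that $\|\rho-\rho'\|_{L^1}^2\leq2\int\rho\log(\rho/\rho')$ for probability densities. Freedman's inequality \cite{freedman} concerns a sum $Z$ of real martingale differences bounded by $b$. It states that, with probability at least $1-2\exp(-\lambda^2/(2v+2b\lambda))$, either $|Z|<\lambda$ or the sum of the conditional variances exceeds $v$.

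\subsection{Truncation.}
Let $F$ be the Fej\'er kernel with $\widehat F(k)=\prod_j(1-|k_j|/\Omega)_+$, where $\Omega=N^{2d+22}$, and put
$$G=K*F-1,\qquad a_k=\widehat G(k)\geq0,\qquad A=\sum_ka_k\sim n^d.$$
Note that $a_0=0$. The hypothesis on $\beta$ says that $\beta n^2A^3$ is as small as we like.

\begin{lem}\label{trunc}
If $\mu$ is the counting measure of $N-1$ points, then
$$\|\rho[K*\mu]-\rho[G*\mu]\|_{L^1}\lesssim N^{-5}.$$
\end{lem}
\begin{proof}
Let $U=K*\mu$ attain its minimum $u\leq N$ at the point $y$. Let $P\leq(2N)^d$ be the product of $d$ Poisson kernels $P_{1-1/N}$. By \eqref{poisson}, $P*U(y)\leq(1+4/N)^du\leq u+C$. Jensen's inequality gives
$$\int e^{-\beta U}\geq(2N)^{-d}\,(P*e^{-\beta U})(y)\gtrsim N^{-d}e^{-\beta u},$$
so $\rho[U]\lesssim N^d$. Jensen's inequality also gives $\int e^{-\beta U*F}\leq\int e^{-\beta U}$. Hence
$$\int\rho[U]\log\frac{\rho[U]}{\rho[U*F]}\leq\beta\int\rho[U]\,(U*F-U)\lesssim N^{d+1}\|K*F-K\|_{L^2}.$$
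The right-hand side is $\lesssim N^{d+1}\Omega^{-1/2}=N^{-10}$. Since $\rho[U*F]=\rho[G*\mu]$, the claim follows from Pinsker's inequality.
\end{proof}

By coupling the two chains, at the cost of an event of probability $\mathcal O(N^{-3})$, we may assume that $z_t$ has density $\rho_t:=\rho[G*\mu_t]$ for all $t<t_0$.

\subsection{The linearized dynamics.}
For $\omega\in\{-1,0,1\}^d\setminus\{0\}$, let $G_\omega$ be the part of $G$ with frequencies satisfying $\operatorname{sgn}k_j=\omega_j$ for all $j$. For an integer $s\geq0$, let $g_s=g_{s,\omega}$ be defined by
$$\widehat{g_s}(k)=\widehat{G_\omega}(k)\,\gamma^s(1-\beta a_k)^s.$$

\begin{lem}\label{linear}
We have
$$\|g_s\|_{L^\infty}\leq\gamma^sA,\qquad\sum_{s\geq0}\|g_s\|_{L^2}^2\leq\frac A\beta,\qquad\sum_{s\geq0}\|g_s\|_{L^1}\lesssim\frac A\beta.$$
\end{lem}
\begin{proof}
The first bound is clear, and the second follows from $\sum_sa_k^2(1-\beta a_k)^{2s}\leq a_k/\beta$. For the third, apply a smooth dyadic partition of unity in each frequency variable with $\omega_j\neq0$. The blocks in which some scale exceeds $N^2$ together have $L^2$ norm $\lesssim\gamma^s/N$, which sums to $\mathcal O(1)$.

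There are $\mathcal O(n^d)$ other blocks. On each of them, $a_k$ extends to the smooth function $a(k)=\prod_{\omega_j\neq0}\frac12(|k_j|^{-1}-\Omega^{-1})$, which is comparable to a constant $\alpha\lesssim1$. Rescale the block to unit size. The derivatives of $a$ of order at most $2d$ are then $\mathcal O(\alpha)$, so those of $a(1-\beta a)^s$ are
$$\lesssim\alpha(1+s\beta\alpha)^{2d}e^{-c's\beta\alpha}$$
for some $c'>0$. Integrating by parts twice in each variable and using Poisson summation, we see that the same expression bounds the $L^1$ norm of this block of $g_s$. Its sum over $s$ is $\mathcal O(1/\beta)$.
\end{proof}

\subsection{A comparison process.}
When $z_t$ is inserted, we declare it \emph{regular} with probability $\min(1,2/\rho_t(z_t))$, and \emph{exceptional} otherwise. All initial points are exceptional. This splits $\mu_t=\mu_t^r+\mu_t^e$, and
$$\mu_{t+1}^r=\gamma\bigl(\mu_t^r+\min(\rho_t,2)\bigr)+\xi_{t+1},\qquad\mu_{t+1}^e=\gamma\bigl(\mu_t^e+(\rho_t-2)_+\bigr)+\eta_{t+1}.$$
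Here $\xi_{t+1}$ and $\eta_{t+1}$ are signed measures with $\EE_t\xi_{t+1}=\EE_t\eta_{t+1}=0$, where $\EE_t$ is the conditional expectation given the history up to time $t$. We define a process that starts at equilibrium and is driven by the regular noise alone:
$$\nu_0=0,\qquad\nu_{t+1}=\gamma(\nu_t+\rho_t'-1)+\xi_{t+1},\qquad\rho_t'=\rho[G*\nu_t].$$

\begin{lem}\label{compare}
With probability $1-\mathcal O(N^{-2})$, we have for all $t\leq t_0$
$$M_t:=\sum_\omega\|G_\omega*\nu_t\|_{L^\infty}\lesssim n\sqrt{A/\beta}\qquad\text{and}\qquad\rho_t'\leq\frac32.$$
\end{lem}
\begin{proof}
Write $\rho_t'=1-\beta G*\nu_t+\mathcal N_t$. The function $G*\nu_t$ has mean zero and is bounded by $M_t$. If $\beta M_t\leq1/10$, it follows that $\rho_t'\leq3/2$ and $\|\mathcal N_t\|_{L^\infty}\lesssim\beta^2M_t^2$. Solving the recursion gives
\begin{equation}\label{duhamel}
G_\omega*\nu_t=\sum_{s=1}^tg_{t-s}*\xi_s+\gamma\sum_{s=1}^tg_{t-s}*\mathcal N_{s-1}.
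\end{equation}

Fix $t$, $\omega$ and a point $x$. The first sum, evaluated at $x$, is a sum of martingale differences bounded by $4A$. Each step inserts at most one regular point, with density at most $2$, and deletes at most one. Thus, for every bounded function $g$,
$$\EE_{s-1}\Bigl|\int g\,d\xi_s\Bigr|^2\leq8\|g\|_{L^2}^2+\frac2N\int|g|^2\,d\mu_{s-1}^r.$$
Let $\mathcal R$ be the counting measure of all regular points inserted before time $t_0$, and let $h=\sum_{s\geq0}|g_s(x-\cdot)|^2$. By Lemma \ref{linear}, $h\leq NA^2$ and $\int h\leq A/\beta$. Since $\mu_{s-1}^r\leq\mathcal R$, the conditional variances add up to at most $8A/\beta+\frac2N\int h\,d\mathcal R$. Using $e^u\leq1+2u$ for $0\leq u\leq1$ at each insertion, we get
$$\EE\exp\Bigl(\frac1{NA^2}\int h\,d\mathcal R\Bigr)\leq\exp\Bigl(\frac{4t_0}{NA^2}\int h\Bigr).$$
So, for any fixed $\kappa$, the variances add up to $\lesssim_\kappa nA/\beta+nA^2\lesssim nA/\beta$ with probability at least $1-N^{-\kappa}$. Freedman's inequality, applied to the real and imaginary parts, bounds the first sum in \eqref{duhamel} at $x$ by $C_\kappa n\sqrt{A/\beta}$ with probability $1-\mathcal O(N^{-\kappa})$.

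That sum is a trigonometric polynomial of degree at most $\Omega$ in each variable. By Bernstein's inequality, its supremum is at most twice its maximum on a grid of $\mathcal O(\Omega^d)$ points. We choose $\kappa$ large and take a union bound over the grid, $t$ and $\omega$. With $M_*=Cn\sqrt{A/\beta}$ and probability $1-\mathcal O(N^{-2})$, Lemma \ref{linear} now gives
$$M_t\leq M_*+\frac{CA}{\beta}\max_{s<t}\|\mathcal N_s\|_{L^\infty}\qquad\text{for all }1\leq t\leq t_0.$$
The number $\beta AM_*\sim(\beta n^2A^3)^{1/2}$ is small. Starting from $M_0=0$, induction yields $M_t\leq M_*+C'\beta AM_*^2\leq2M_*$ and $\beta M_t\leq1/10$.
\end{proof}

\subsection{Proof of the Theorem.}
\begin{proof}[Proof of Theorem \ref{t2}]
In the difference $\theta_t=\mu_t-(N-1)-\nu_t$, the regular noise cancels:
$$\theta_{t+1}=\gamma(\theta_t+\rho_t-\rho_t')+\eta_{t+1}.$$
We measure it in the seminorm $\|\theta\|_G^2=\sum a_k|\widehat\theta(k)|^2$, which is at most $A$ times the square of the total variation. Let $q_t$ be the number of exceptional points, and let
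$$p_t=\int(\rho_t-2)_+,\qquad J_t=\int(\rho_t-\rho_t')\log\frac{\rho_t}{\rho_t'}.$$
Up to an additive constant, $G*\theta_t$ equals $-\beta^{-1}\log(\rho_t/\rho_t')$. Together with Pinsker's inequality, this gives
$$\langle\theta_t,\rho_t-\rho_t'\rangle_G=-\frac{J_t}{\beta},\qquad\|\rho_t-\rho_t'\|_G^2\leq AJ_t.$$
An exceptional point is inserted with probability $p_t$ and deleted with probability $(q_t+p_t)/N$. Hence
$$\EE_t\|\eta_{t+1}\|_G^2\leq4Ap_t+\frac{2Aq_t}{N},\qquad\EE_tq_{t+1}=\gamma(q_t+p_t).$$
For $\Phi_t=\|\theta_t\|_G^2+4Aq_t$, these bounds and $2\gamma^2\geq1$ yield
$$\EE_t\Phi_{t+1}\leq\Bigl(1-\frac1{2N}\Bigr)\Phi_t+8Ap_t+AJ_t-\frac{J_t}{\beta}.$$
The integrand in $J_t$ is nonnegative. If $\rho_t'\leq3/2$, then it is at least $(\rho_t-2)_+\log(4/3)$, and so $p_t\leq4J_t$. In that case the last three terms add up to at most $(33A-1/\beta)J_t\leq0$.

Let $\mathcal G_t$ be the event that $\rho_s'\leq3/2$ for all $s\leq t$. These events decrease in $t$, so
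$$\EE\bigl[\Phi_{t_0}1_{\mathcal G_{t_0}}\bigr]\leq\Bigl(1-\frac1{2N}\Bigr)^{t_0}\EE\Phi_0\lesssim N^{-5}\cdot AN^2.$$
By Markov's inequality and Lemma \ref{compare}, with probability $1-\mathcal O(N^{-2})$ we have $\Phi_{t_0}\leq1$ and, for every $\omega$,
\begin{equation}\label{final}
\|G_\omega*\mu_{t_0}\|_{L^\infty}\leq M_{t_0}+\sqrt A\,\|\theta_{t_0}\|_G\lesssim n\sqrt{A/\beta}.
\end{equation}

It remains to pass to boxes. For $k\neq0$, the indicator function of an arc $[a,b]$ has Fourier coefficient
$$\frac{\operatorname{sgn}k}{\pi i}\bigl(e^{-2\pi ika}-e^{-2\pi ikb}\bigr)\widehat f(k).$$
For a product of arcs $R$, the function $1_R*F-|R|$ is therefore a combination of $\mathcal O(1)$ translates of the $G_\omega$ with bounded coefficients. By \eqref{final},
$$\Bigl|\int1_R*F\,d\mu_{t_0}-(N-1)|R|\Bigr|\lesssim n\sqrt{A/\beta}\qquad\text{for all }R.$$
The kernel $F$ has mass $\mathcal O(N/\Omega)$ outside $[-1/N,1/N]^d$. Applying the last bound to $R$ enlarged and shrunk by $1/N$ on every side removes $F$ at a cost of $\mathcal O(1)$. So does restoring the missing point of $X_{t_0}$. Thus $ND_N(X_{t_0})\lesssim n^{d/2+1}\beta^{-1/2}$.
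\end{proof}

Two questions remain. The first is whether Theorem \ref{t1} holds for $d\geq3$. In the plane, exchanging coordinates preserves both marginals. In three dimensions, a set with distinct coordinates is determined by its two-dimensional projections, so the argument of \S4.3 has no direct analogue. The second is the true power of the logarithm. We have not tried to optimize the exponent $18$, and we do not know whether planar minimizers attain Schmidt's bound $(\log N)/N$.

\begin{thebibliography}{99}

\bibitem{als} R. Alweiss, Y. P. Liu and M. Sawhney, Discrepancy minimization via a self-balancing walk, Proceedings of STOC 2021.

\bibitem{amps} N. Arcozzi, P. Mozolyako, K.-M. Perfekt and G. Sarfatti, Bi-parameter potential theory and Carleson measures for the Dirichlet space on the bidisc, arXiv:1811.04990.

\bibitem{as} S. Armstrong and S. Serfaty, Local laws and rigidity for Coulomb gases at any temperature, arXiv:1906.09848.

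\bibitem{bnr} D. Bilyk, N. Nagel and I. Ruohoniemi, Minimizing point configurations for tensor product energies on the torus, arXiv:2510.25442.

\bibitem{cdp} F. Cl\'ement, C. Doerr and L. Paquete, Heuristic approaches to obtain low-discrepancy point sets via subset selection, arXiv:2306.15276.

\bibitem{post} F. Cl\'ement, L. Huang, W. Lee, C. Smidt, B. Sodt and X. Zhang, Low-discrepancy set post-processing via gradient descent, arXiv:2511.10496.

\bibitem{ckor} F. Cl\'ement, N. Kirk, A. B. Owen and T. K. Rusch, On the optimization of discrepancy measures, arXiv:2508.04926.

\bibitem{dick} J. Dick and F. Pillichshammer, Digital Nets and Sequences, Cambridge University Press, Cambridge, 2010.

\bibitem{dfgr} R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas, The power of online thinning in reducing discrepancy, arXiv:1608.02895.

\bibitem{ejj} E. Ezeunala, A. V. Jha and H. Jiang, Quasi-Monte Carlo beyond Hardy--Krause II: $(1+\varepsilon)n$ samples suffice, arXiv:2609.10921.

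\bibitem{freedman} D. A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975), 100--118.

\bibitem{gsz} H. Guo, D. A. Spielman and X. Zhang, Subgaussian vector balancing by an Ising model, arXiv:2610.18639.

\bibitem{nagel} N. Nagel, On the global optimality of Fibonacci lattices in the torus, arXiv:2502.17082.

\bibitem{rns} S. Rota Nodari and S. Serfaty, Renormalized energy equidistribution and local charge balance in 2D Coulomb systems, arXiv:1307.3363.

\bibitem{rbm} M. Rouault, R. Bardenet and M. Ma\"ida, Monte Carlo with kernel-based Gibbs measures: guarantees for probabilistic herding, arXiv:2402.11736.

\bibitem{sch} W. Schmidt, Irregularities of distribution VII, Acta Arith. 21 (1972), 45--50.

\bibitem{st1} S. Steinerberger, A nonlocal functional promoting low-discrepancy point sets, arXiv:1902.00441.

\bibitem{st2} S. Steinerberger, Dynamically defined sequences with small discrepancy, arXiv:1902.03269.

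\end{thebibliography}
\end{document}
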